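# THE RIDGE BIAS DOES NOT DEPEND ON THE LOSS: EXACT LIMITS OF NON-CONVEX CLASSIFIERS AND NETWORKS ON GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a high dimensional Gaussian mixture, regularized logistic regression trades a directional bias against variability. We ask whether any other loss, convex or not, can escape this trade-off. We prove that the global minimizers of an arbitrary ridge-penalized objective, including the first layer of any network trained with weight decay, consist of regularized linear discriminants plus noise. This gives the exact optimal error over all losses and, under additional spectral and conditioning hypotheses, over all networks of a given first-layer width. The best linear classifier always comes from a quadratic loss, but that loss may be concave: the optimum can lie beyond infinite regularization.

*Index Terms*— High dimensional classification, non-convex losses, weight decay, concentration of measure, random matrix theory.

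## 1. INTRODUCTION

When the dimension $p$ is comparable to the sample size $n$, a trained classifier remains random and biased, and its error depends on the training loss. For convex losses this dependence is well understood. Mai, Liao and Couillet [1] show that, on the mixture $\mathcal N(\pm\mu,C)$, logistic regression with ridge penalty $\lambda$ behaves like a Gaussian vector of mean $\eta(\lambda I+\tau C)^{-1}\mu$. Strong regularization lowers its variability but turns it away from the Bayes direction $C^{-1}\mu$. When $C=I$ only the first effect remains, and $\lambda=\infty$ is best (see also [2]). The same description holds for all smooth convex losses, among which the tuned square loss is optimal [3]. Related results appear in [4, 5].

This article asks whether the trade-off belongs to the loss or to the penalty. We show that it belongs to the penalty. The loss may be discontinuous, may couple the samples, and may contain a whole network. Each neuron still has the form found in [1], after an orthogonal mixing of the neurons. For a linear classifier, the only useful freedom gained by dropping convexity is that $\tau$ can be negative.

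Exact analyses of non-convex risks require a replicon condition or a trivial landscape [6, 7]. We need neither, because we never compute the error of a given loss. Instead we rotate the training set while keeping its sufficient statistics fixed, and apply concentration of measure on the rotation group. To our knowledge, the optimal error over all losses was not known for general $C$.

The optimal classifiers themselves are classical. The path from least squares through the mean difference to the first principal component is continuum regression [8], used for classification in [10]. Björkström and Sundberg [9] showed that it contains the optimizers of criteria monotone in the correlation and variance of the fitted scores. Theorem 1 can be read as a probabilistic extension of this fact to arbitrary criteria. The error along the convex part of the path is known [3, 11].

Section 2 sets up the problem, Section 3 states and discusses the results, and Section 4 contains the proofs.

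## 2. PRELIMINARIES

Let $(x_i,y_i)$, $i\le n$, be independent, with $y_i$ uniform on $\{\pm1\}$ and $x_i\sim\mathcal N(y_i\mu,C)$, $C\succ0$. The matrix $X=[y_1x_1,\dots,y_nx_n]$ has i.i.d. $\mathcal N(\mu,C)$ columns and is independent of the labels. Put
$$\bar x=X\mathbf 1/n,\qquad M=XX^{\mathsf T}/n,\qquad S=M-\bar x\bar x^{\mathsf T}.$$
For $\lambda>0$ and **any** Borel function $L:\mathbb R^{n\times q}\to\mathbb R\cup\{+\infty\}$, let $B$ be a measurable choice of global minimizer of
$$\min_{B\in\mathbb R^{p\times q}}\ L(X^{\mathsf T}B)+\frac\lambda2\|B\|_F^2. \tag{1}$$
We set $B=0$ if no finite minimum is attained. Both $L$ and $\lambda$ may depend on $n,\mu,C$ and the labels.

For $q=1$, this covers $L(t)=\frac1n\sum_i\rho(t_i)$ with the logistic, ramp or margin 0–1 loss, as well as trimmed and pairwise losses. It also covers a network of any depth with first layer $B$: take for $L$ the training objective minimized over all other parameters. The least error of any classifier that reads $B^{\mathsf T}x$ is
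$$\mathrm{Err}(B)=Q\Big(\sup_{Bw\ne0}\frac{\mu^{\mathsf T}Bw}{\|C^{1/2}Bw\|}\Big),$$
where $Q$ is the Gaussian tail function and $\mathrm{Err}(0)=1/2$.

Let $W=\mathrm{range}(M)\cap\bar x^\perp$, of dimension $N=\min(n,p)-1$. Let $\chi$ be the ratio of the extreme nonzero eigenvalues of $M$, so that
$$w^{\mathsf T}Sw\ge\|M\|\,\|w\|^2/\chi\qquad(w\in W). \tag{2}$$
Let $\mathcal R\cong SO(N)$ be the group of linear maps that rotate $W$ for the inner product $v^{\mathsf T}Sw$ and fix its $S$-orthogonal complement. The following lemma is the main tool.

**Lemma 1** (No cheaper rotation)**.** *If $N\ge3$, then for every $h\in\mathcal R$ determined by $(\bar x,S)$ and every $\varepsilon>0$,*
$$P\big(\|hB\|_F<(1-\sqrt\chi\,\varepsilon)\|B\|_F\ \big|\ \bar x,S\big)\le2e^{-(N-2)\varepsilon^2/96}.$$

The asymptotic statements use the following conditions.

**Assumption 1** (Growth rate)**.** *As $n\to\infty$, $p/n\to c\in(0,\infty)\setminus\{1\}$, and $\|\mu\|,\|C\|,\|C^{-1}\|$ are bounded. For continuous $f$,*
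$$\tfrac1p\operatorname{tr}f(C)\to\int f\,dH,\qquad \mu^{\mathsf T}f(C)\mu\to\int f\,dG,\qquad \|C+\mu\mu^{\mathsf T}\|\to z_*,$$
*with $G\neq0$. The equation $D(z)\equiv c\int x^2(z-x)^{-2}dH=1$ has a root $z_+>\max\operatorname{supp}H$.*

The three limits always exist along a subsequence. The last condition holds, for instance, when $H$ has an atom at its upper edge. Outlying eigenvalues of $C$ are allowed. Define
$$\kappa(\tau)=c\int\frac{x\,dH}{1+\tau x},\qquad \delta(\tau,\tau')=c\int\frac{x^2\,dH}{(1+\tau x)(1+\tau'x)},\qquad m(\tau)=\int\frac{dG}{1+\tau x},$$
$$\Sigma(\tau,\tau')=\frac{\int\frac{x\,dG}{(1+\tau x)(1+\tau'x)}+\delta(\tau,\tau')}{1-\tau\tau'\delta(\tau,\tau')},\qquad J(\tau)=\frac{m(\tau)^2}{\Sigma(\tau,\tau)}.$$
Finally, let $\mathcal I=\{\tau>-1/z_+:\tau\kappa(\tau)<1\}$ and $\theta(\tau)=\tau/(1-\tau\kappa(\tau))$.

## 3. THEORETICAL ANALYSIS

### 3.1. Main results

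The first result is non-asymptotic. Write $P_T$ for the orthogonal projection on $T$, and $s_q$ for the $q$-th largest eigenvalue of $S$ compressed to $\bar x^\perp$.

**Theorem 1** (Structure of global minimizers)**.** *Let $\min(n,p)\ge q+3$ and $0<\varepsilon\le1$. Let $T$ be a subspace of dimension at most $d$, determined by $(\bar x,S,\mu,C)$. With probability at least*
$$1-2(3/\varepsilon)^{(d+q+1)^2}e^{-(N-2)\varepsilon^2/96},$$
*there is an orthogonal matrix $O$ such that each column $b_j$ of $BO$ satisfies*
$$\big\|P_T\big[(\alpha_jI+\theta_jS)b_j-\eta_j\bar x\big]\big\|\le3\sqrt\chi\,\varepsilon^{1/3}\|B\|_F$$
*for some scalars with $\alpha_j\ge0$, $\ \alpha_j+|\theta_j|\,\|M\|=1$ and $\alpha_j+\theta_js_q\ge0$.*

Thus, seen from any prescribed low dimensional subspace, each $b_j$ solves the equation of a regularized linear discriminant.

**Theorem 2** (Optimal loss)**.** *Let Assumption 1 hold, let $q=1$, and put*
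$$J^*=\sup\{J(\tau):\tau\in\mathcal I,\ \tau>-1/z_*\}.$$
*For every sequence of losses and penalties,*
$$\mathrm{Err}(B)\ge Q(\sqrt{J^*})-o_P(1).$$
*The bound is sharp. For each $\tau$ in this range, the loss $\rho(t)=-t+\theta(\tau)t^2/2$ with $\lambda=1$ has error converging in probability to $Q(\sqrt{J(\tau)})$.*

**Theorem 3** (Optimal network of width $q$)**.** *Let Assumption 1 hold and fix $q$.*

*(i) Let $\tau_1,\dots,\tau_q\in\mathcal I$ satisfy $1+\tau_j\limsup\|C\|>0$. Take $\lambda=1$ and $L=\sum_j[-\mathrm{mean}(t_j)+\theta(\tau_j)\mathrm{var}(t_j)/2]$, where $t_j$ is the $j$-th column of $X^{\mathsf T}B$. Then the columns of $B$ satisfy $\mu^{\mathsf T}b_j\to m(\tau_j)$ and $b_j^{\mathsf T}Cb_k\to\Sigma(\tau_j,\tau_k)$ in probability.*

*(ii) Suppose $\limsup\|C\|\le z_+$, and put*
$$J_q=\sup_{\tau_1,\dots,\tau_q\in\mathcal I}\ \sup_w\ \frac{\big(\sum_jw_jm(\tau_j)\big)^2}{\sum_{j,k}w_jw_k\Sigma(\tau_j,\tau_k)},$$
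*over nonzero denominators. For every sequence of losses and penalties, uniformly in $w$,*
$$|\mu^{\mathsf T}Bw|\le\sqrt{J_q}\,\|C^{1/2}Bw\|+o_P(1)\|B\|_F\|w\|. \tag{3}$$
*Among objectives for which the ratio of the extreme nonzero singular values of $B$ is $O_P(1)$, the infimum of the limiting errors is exactly $Q(\sqrt{J_q})$.*

### 3.2. Interpretation

With $\lambda=1$, $J(\tau)$ is the ratio $m^2/\sigma^2$ of [1, Theorem 1] when the variability $\gamma$ equals $\eta^2+\tau^2\sigma^2$. Positive $\tau$ corresponds to least squares with penalty $1/\theta(\tau)$, and $\tau=0$ to infinite regularization. Negative $\tau$ corresponds to a concave loss. This branch differs from the small negative penalties of [12], which extend the path past $\lambda=0$.

**Corollary 1** (Beyond infinite regularization)**.** *Let Assumption 1 hold, and suppose that $\lambda=\infty$ is optimal for least squares. Then some concave quadratic loss is strictly better, except possibly when*
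$$\frac{\int x^2dG+c\int x^3dH}{\int x\,dG+c\int x^2dH}=\frac{\int x\,dG}{\int dG}.$$

Indeed, the left side minus the right side is $\frac12(\log J)'(0)$, which the hypothesis makes nonpositive. By [3], the concave loss then beats every smooth convex loss. The isotropic case singled out in [1] is one of the exceptions. There $J(\tau)=J(0)(1-\tau^2\delta(\tau,\tau))$, and $\lambda=\infty$ is optimal among all losses.

For two examples, take $H$ concentrated at $1$ and write $\omega=\tau/(1+\tau)$.

*Concavity can help by an unbounded factor.* Let $C=\mathrm{diag}(5,1,\dots,1)$, $\mu=\sqrt g\,e_1$ and $c=4$. Then
$$J=\frac{g^2(1-4\omega^2)}{5g+4(1+4\omega)^2},\qquad -\frac1{4+g}<\omega<\frac14.$$
On $\omega\ge0$ the maximum is at $0$. For $g=1$ it equals $1/9$, whereas $\omega=-1/6$ gives $8/49$. As $g\to0$, the convex optimum is asymptotic to $g^2/4$, while the left endpoint gives $J\sim3g/20$.

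*Two neurons can beat every single-output loss.* In the anisotropic example of [1, Fig. 2], $c=1/4$ and $G$ has unit atoms at $1$ and $5$. With $r=1/(1+4\omega)$, after rescaling each neuron,
$$m=1+r,\qquad \Sigma=\frac{5/4+5rr'}{1-\omega\omega'/4}.$$
Since $(1+r)^2/(5/4+5r^2)$ decreases for $r\ge1$, negative $\tau$ does not help. Tuned least squares is therefore optimal among all losses, at some $\omega_*\in[0,1]$.

If no second neuron improved on it, the rational functions $m(\omega)$ and $\Sigma(\omega,\omega_*)$ would be proportional. Letting $\omega\to\infty$ forces $\omega_*=0$, but $1+r$ is not proportional to $5/4+5r$. By Theorem 3(i), two neurons do strictly better. So the limit in Theorem 2 comes from the form of (1), and is not information-theoretic.

These results concern global minimizers. They make no claim about early stopping or local minima.

## 4. TECHNICAL APPROACH

### 4.1. Proof of Lemma 1

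The matrices with given $(\bar x,S)$ form one orbit of $X\mapsto XO$, where $O$ is orthogonal and $O\mathbf 1=\mathbf 1$. The conditional law of $X$ is the invariant law on this orbit. Each $g\in\mathcal R$ satisfies $g^{\mathsf T}\bar x=\bar x$ and $g^{\mathsf T}Sg=S$. Hence $X\mapsto g^{\mathsf T}X$ preserves the orbit and commutes with the action, so it preserves the conditional law.

Fix $X$, and let $B_g$ and $V_g$ be the minimizer and minimum of (1) for the data $g^{\mathsf T}X$. It suffices to bound the Haar measure of
$$\Omega=\{g:\|hB_g\|_F<(1-\sqrt\chi\,\varepsilon)\|B_g\|_F\}.$$
By (2), for all $g,g'\in\mathcal R$ and every matrix $A$,
$$\|(g-g')A\|_F\le\sqrt\chi\,\|g-g'\|_{\rm op}\|A\|_F, \tag{4}$$
where $g,g'$ are viewed on the right as elements of $SO(N)$.

Let $\Omega_-$ and $\Omega_+$ be the parts of $\Omega$ where $V_g$ is respectively at most and at least its median on $\Omega$. Each has at least half the measure of $\Omega$. Take $g_\pm\in\Omega_\pm$. On the data $g_+^{\mathsf T}X$, the candidate $g_+^{-1}g_-B_{g_-}$ has exactly the margins that $B_{g_-}$ has on $g_-^{\mathsf T}X$, and so the same loss. Since $V_{g_+}\ge V_{g_-}$,
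$$\|g_+^{-1}g_-B_{g_-}\|_F\ge\|B_{g_-}\|_F.$$
As $g_-\in\Omega$, (4) gives $\|g_+^{-1}g_--h\|_{\rm op}\ge\varepsilon$. Thus $\Omega_-$ and $\Omega_+h$ are at Hilbert–Schmidt distance at least $\varepsilon$.

A 1-Lipschitz function on $SO(N)$ exceeds its mean by $t$ with probability at most $e^{-(N-2)t^2/24}$ [13, Theorem 5.17]. Apply this to $\pm\mathrm{dist}(\cdot,\Omega_-)$ with $t=\varepsilon/2$. One of the two sets has measure at most $e^{-(N-2)\varepsilon^2/96}$. ∎

### 4.2. Proof of Theorem 1

Let $K\subset W$ be spanned by $P_WT$ and $q+1$ leading eigenvectors of the compressed $S$. Because $\dim K>q$, the orbit of $B$ under the $S$-rotations of $K$ is
$$\mathcal O=\{B':\mathrm{range}(B'-B)\subset K,\ B'^{\mathsf T}SB'=B^{\mathsf T}SB\}.$$
These rotations have an $\varepsilon$-net in operator norm of size at most $(3/\varepsilon)^{(d+q+1)^2}$. By Lemma 1 and (4), with the stated probability,
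$$\|B'\|_F^2\ge(1-4\sqrt\chi\,\varepsilon)\|B\|_F^2\qquad\text{for all }B'\in\mathcal O. \tag{5}$$

The rest is deterministic. The case $B=0$ is trivial, so rescale to $\|M\|=\|B\|_F=1$. We may assume that $P_KSB$ has rank $q$. Otherwise, perturb $B$ along $K$, which changes (5) by an arbitrarily small amount, and pass to the limit using compactness of the parameters $(O,\alpha_j,\theta_j)$.

As in Ekeland's principle, we make $B$ close to an exact minimizer of a perturbed problem. Put $\zeta=\sqrt\chi\,\varepsilon^{1/3}$, and let $B^\circ$ minimize
$$\|B'\|_F^2+\zeta\|S^{1/2}(B'-B)\|_F^2$$
over $\mathcal O$. By (5) and (2), $\|B^\circ-B\|_F\le2\zeta$.

On $\mathcal O$, the added term equals $-2\zeta\operatorname{tr}(B^{\mathsf T}SB')$ plus a constant. The rank condition holds throughout $\mathcal O$ and makes the constraints regular. There is therefore a symmetric multiplier $\Theta$ with
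$$P_K(B^\circ+SB^\circ\Theta)=\zeta P_KSB. \tag{6}$$
Mix the columns orthogonally so that $\Theta=\mathrm{diag}(\theta_j)$. Expanding the quadratic Lagrangian gives
$$\sum_j\Delta_j^{\mathsf T}(I+\theta_jS)\Delta_j\ge0\qquad\text{whenever }B^\circ+\Delta\in\mathcal O.$$

We now use the reflection argument familiar from trust-region problems [14]. Let $K_j\subset K$ consist of the vectors $S$-orthogonal to all $b_k^\circ$ with $k\ne j$. The $S$-reflection along $v\in K_j$ changes only column $j$, by a multiple of $v$ that is nonzero for a dense set of $v$. Hence $I+\theta_jS\succeq0$ on $K_j$. Since $K_j$ has codimension $q-1$ in $K$, it meets the span of the $q$ leading eigenvectors nontrivially. Thus $1+\theta_js_q\ge0$.

Divide column $j$ of (6) by $1+|\theta_j|$, and rename the coefficients $(\alpha_j,\theta_j)$. Replacing $b_j^\circ$ by $b_j$ gives $\|P_K(\alpha_jI+\theta_jS)b_j\|\le3\zeta$.

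Because $\lambda>0$, the columns of $B$ lie in $\mathrm{range}(M)=W\oplus\mathbb R\bar x$. Choose $\eta_j$ so that $(\alpha_jI+\theta_jS)b_j-\eta_j\bar x\in W$. The claim follows from $P_WT\subset K$. ∎

### 4.3. From the sample to the population covariance

We use the following known facts, in which $\tau(\theta)$ is the companion Stieltjes transform at $-1/\theta$.

**Lemma 2** (Limiting spectral measures [15–17])**.** *Consider Gaussian sample covariance matrices $S$ whose population matrices $C$ and dimension ratios satisfy Assumption 1. For continuous $f$, in probability,*
$$\tfrac1n\operatorname{tr}f(S)\to\int f\,dF,\qquad\tfrac1n\operatorname{tr}Cf(S)\to\int f\,dF_C.$$
*The measure $F$ has no atom at $s_+=\max\operatorname{supp}F$. The map*
$$\tau(\theta)=\theta\Big(1-\theta\int\frac{x\,dF}{1+\theta x}\Big)$$
*is an increasing bijection from $(-1/s_+,\infty)$ onto $\mathcal I$, with inverse $\theta(\tau)$. Moreover $\int(1+\theta x)^{-1}dF_C=\kappa(\tau(\theta))$.*

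Taking divided differences of the last identity and of $1/\theta=1/\tau-\kappa(\tau)$ yields
$$1+\theta\theta'\int\frac{x\,dF_C}{(1+\theta x)(1+\theta'x)}=\frac1{1-\tau\tau'\delta(\tau,\tau')}. \tag{7}$$
Since $D(z_+)=1$ and $F_C$ is bounded by a multiple of $F$, monotone convergence gives
$$\int x(1-x/s_+)^{-2}\,dF=\infty. \tag{8}$$

*The test space.* Round the eigenvalues of $C$ to a grid of mesh $1/\log n$, obtaining $\tilde C$. Put $\tilde S=\tilde C^{1/2}C^{-1/2}SC^{-1/2}\tilde C^{1/2}$. This is a function of $S$, and a sample covariance for $\tilde C$ independent of $\bar x$. Both matrices change by $o(1)$ in norm, so we drop the tildes in asymptotic relations.

Let $v_0$ be a unit vector maximizing $v^{\mathsf T}Cv$ on $\mu^\perp$. Let $E_0\subset E$ be the smallest $C$-invariant subspaces containing $\{\mu,v_0\}$ and $\{\mu,v_0,\bar x\}$. Both have dimension $O(\log n)$. Since $\xi=\bar x-\mu\sim\mathcal N(0,C/n)$,
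$$P_{E_0}\xi\to0,\qquad\xi^{\mathsf T}f(C)\xi\to c\int xf\,dH. \tag{9}$$

Write $S=YY^{\mathsf T}$, with $Y$ Gaussian, in blocks along $E\oplus E^\perp$. Given $\bar x$, the blocks $Y_1,Y_2$ are independent. For any matrix $A$ of bounded norm determined by $(\bar x,Y_2)$,
$$S_{11}=C|_E+o(1),\qquad S_{12}AS_{21}=\tfrac1n\operatorname{tr}(AS_{22})\,C|_E+o(1) \tag{10}$$
in norm, because each of the $O(\log^2n)$ entries has conditional variance $O(1/n)$. Lemma 2 applies to $S_{22}$ with the same limits.

Let $T$ be spanned by $E$ and the spaces $S_{22}^iC^lS_{22}^kS_{21}E$, for $0\le i,k\le\log n$ and $l\in\{0,1\}$. Then $\dim T=O(\log^3n)$, and we take $\varepsilon=1/\log n$ in Theorem 1.

The norms of $M$ and of its pseudoinverse $M^+$ are bounded with probability tending to one. For $M^+$, apply the standard Gaussian singular value bounds to $C^{-1/2}X$ after projecting out $\mathbf 1$ if $c<1$, or $C^{-1/2}\mu$ if $c>1$. The error in Theorem 1 is thus $o_P(1)\|B\|_F$.

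By polynomial approximation, only countably many limits in probability are involved. Passing to a subsequence, we may assume that they hold almost surely. We fix an outcome and extract further subsequences freely.

**Lemma 3** (Bias and variability)**.** *Let $b_1,\dots,b_q$ be bounded sequences of vectors. Suppose that, for constants $\theta_j\ge-1/s_+$ and $\eta_j$,*
$$P_T\big[(I+\theta_jS)b_j-\eta_j\bar x\big]\to0. \tag{11}$$
*Put $a_j=P_Eb_j$ and $\tau_j=\tau(\theta_j)$, except that we reset $\tau_j=\eta_j=0$ if $\theta_j=-1/s_+$. Then*
$$(I+\tau_jC)a_j=\eta_j\bar x+o(1),\qquad\big[b_j^{\mathsf T}Cb_k\big]\succeq\Big[\frac{a_j^{\mathsf T}Ca_k}{1-\tau_j\tau_k\delta(\tau_j,\tau_k)}\Big]-o(1). \tag{12}$$
*Equality holds up to $o(1)$ if $b_j=(I+\theta_jS)^{-1}\bar x$ with $I+\theta_jS$ uniformly positive definite.*

*Proof.* Drop the index and write $b=a+u$. Let $f,\phi$ be continuous, and let $A$ be $I$ or $C\phi(S_{22})$. By (11) and polynomial approximation,
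$$S_{12}A^{\mathsf T}f(S_{22})\big[(I+\theta S_{22})u+\theta S_{21}a\big]\to0. \tag{13}$$
With $\varrho=1-(1+\theta x)f$, this and (10) give
$$\big\|S_{12}A^{\mathsf T}[u+\theta f(S_{22})S_{21}a]\big\|=\|S_{12}A^{\mathsf T}\varrho(S_{22})u\|+o(1)\le O\big(\|\varrho\|_{L^2(F)}\big)+o(1). \tag{14}$$

If $\theta>-1/s_+$, choose $f=1/(1+\theta x)$ on $\operatorname{supp}F$, and put $\hat u=-\theta f(S_{22})S_{21}a$. Then
$$S_{12}A^{\mathsf T}(u-\hat u)\to0. \tag{15}$$
The $E$-component of (11) is $a+\theta S_{11}a+\theta S_{12}u=\eta\bar x+o(1)$. By (10), (15) and the definition of $\tau(\theta)$, this is the first relation in (12).

If $\theta=-1/s_+$, take $A=I$ and $f=(|1+\theta x|+t)^{-2}$ with $t>0$, and pair (13) with $a$. Since $(1+\theta x)^2f^2\le f$, Cauchy–Schwarz and (10) give
$$\theta^2\,a^{\mathsf T}Ca\int xf\,dF\le\|u\|^2+o(1).$$
Letting $t\downarrow0$ and using (8) shows that $a\to0$. Next take $f=(|1+\theta x|+t)^{-1}$ in (14). As $F$ has no atom at $s_+$, letting $t\downarrow0$ gives (15) with $\hat u=0$.

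In all cases (15) implies $\hat u_k^{\mathsf T}C(u_j-\hat u_j)\to0$. Therefore
$$[b_j^{\mathsf T}Cb_k]\succeq[a_j^{\mathsf T}Ca_k+\hat u_j^{\mathsf T}C\hat u_k]-o(1),$$
and (10) and (7) evaluate the right side. In the equality case, $f_j$ can be chosen so that $u_j=\hat u_j$. ∎

If $1+\tau_j\limsup\|C\|>0$ for every $j$, then $a_j=\eta_j(I+\tau_jC)^{-1}\bar x+o(1)$. Hence, by (9),
$$\mu^{\mathsf T}b_j\to\eta_jm(\tau_j),\qquad[b_j^{\mathsf T}Cb_k]\succeq[\eta_j\eta_k\Sigma(\tau_j,\tau_k)]-o(1). \tag{16}$$

### 4.4. Attainment in Theorems 2 and 3

Let $\tau\in\mathcal I$ with $1+\tau\limsup\|C\|>0$, and let $\theta=\theta(\tau)$. We check that $I+\theta S$ is uniformly positive definite. Only $\tau<0$ needs proof.

Choose $z$ with $\max(z_+,\limsup\|C\|)<z<-1/\tau$, and write $Y=C^{1/2}Z/\sqrt n$. For unit vectors $u,v$ and independent standard Gaussians $\gamma_0,\gamma,\gamma'$, consider the processes
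$$u^{\mathsf T}C^{1/2}Zv+\gamma_0\|C^{1/2}u\|\qquad\text{and}\qquad\gamma^{\mathsf T}C^{1/2}u+\|C^{1/2}u\|\,v^{\mathsf T}\gamma'.$$
They have equal variances, and the first has larger covariances. By Cauchy–Schwarz, the second is at most $[z(\|\gamma'\|^2+\gamma^{\mathsf T}C(z-C)^{-1}\gamma)]^{1/2}$. Slepian's inequality, Jensen's inequality and Gaussian concentration now give
$$\|S\|\le z\Big(1+c\int\frac{x\,dH}{z-x}\Big)+o_P(1)=-\frac1{\theta(-1/z)}+o_P(1).$$
This limit is strictly less than $-1/\theta$, as required.

The objective in Theorem 3(i) is thus strictly convex with probability tending to one, with minimizers $b_j=(I+\theta_jS)^{-1}\bar x$. The equality case of (16) proves (i).

The objective in Theorem 2 is $-\bar x^{\mathsf T}b+\frac12b^{\mathsf T}(I+\theta M)b$. By (12) and (9),
$$1+\theta\bar x^{\mathsf T}(I+\theta S)^{-1}\bar x\to1+\theta\big(m(\tau)+\kappa(\tau)\big)=\frac{1+\tau m(\tau)}{1-\tau\kappa(\tau)}.$$
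This is positive, because $I+\tau(C+\mu\mu^{\mathsf T})$ is uniformly positive definite for $\tau>-1/z_*$. Hence $I+\theta M\succ0$. By Sherman–Morrison, the minimizer is a positive multiple of $(I+\theta S)^{-1}\bar x$, and has the stated error.

It follows that $J^*$ and $J_q$ are at most $\limsup\mu^{\mathsf T}C^{-1}\mu<\infty$. For sharpness in Theorem 3(ii), keep a maximal set of columns in (i) whose limiting Gram matrix is nonsingular, and give the others zero loss. This bounds the condition number without changing the supremum over $w$.

### 4.5. Lower bounds in Theorems 2 and 3

It suffices to prove (3), with $J^*$ in place of $J_q$ for Theorem 2. Normalize $\|B\|_F=1$ and apply Theorem 1. The parameters $(\alpha_j,\theta_j,\eta_j)$ are bounded, so we may assume that they converge.

If $\lim\alpha_j>0$, division by $\alpha_j$ gives (11). Here $\theta_j\ge-1/s_+$, since $\liminf s_q\ge s_+$ by interlacing.

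If $\lim\alpha_j=0$, then $P_T(Sb_j-\eta\bar x)\to0$ for some $\eta$. For a large constant $\theta$, put $b_j'=b_j-(I+\theta S)^{-1}SM^+b_j$. Then $\|b_j'-b_j\|=O(1/\theta)$ and
$$(I+\theta S)b_j'=(\bar x^{\mathsf T}M^+b_j)\bar x+\theta Sb_j,$$
so $b'_j$ satisfies (11) along a subsequence. Since (3) is stable under small perturbations of $B$, we may assume (11) for all columns.

If $\limsup\|C\|\le z_+$, then (16) applies to all $\tau_j\in\mathcal I$ and gives (3). This completes the proof of Theorem 3.

Now let $q=1$. If $\tau>-1/z_*$, (16) again suffices. It remains to treat $z=-1/\tau\in(z_+,z_*]$. We may assume that $\mu^{\mathsf T}b$ has a nonzero limit, and rescale so that $\mu^{\mathsf T}b=1$.

Put $a_0=P_{E_0}a$ and $U=\lim a_0^{\mathsf T}Ca_0$, and rename $z\eta$ as $\eta$. By (12) and (9),
$$\mu^{\mathsf T}a_0=1,\qquad(z-C)a_0=\eta\mu+o(1), \tag{17}$$
and $(z-C)(a-a_0)=\eta\xi+o(1)$. Project the last relation on the eigenvalues of $C$ below $z_+$. This gives $(a-a_0)^{\mathsf T}C(a-a_0)\ge\eta^2D(z)-o(1)$. Since $\tau^2\delta(\tau,\tau)=D(z)$, (12) yields
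$$\liminf b^{\mathsf T}Cb\ge\frac{U+\eta^2D(z)}{1-D(z)}=U+\frac{D(z)}{1-D(z)}(U+\eta^2). \tag{18}$$
We must show that the right side is at least $1/J^*$.

*Case $z=z_*$.* For $t>0$, let $R=(z+t-C)^{-1}$. For large $n$, $z+t>\|C+\mu\mu^{\mathsf T}\|$. Hence $\mu^{\mathsf T}R\mu<1$ and $\|tR\mu\|^2\le t+o(1)$. By (17),
$$a'\equiv\eta R\mu=(I-tR)a_0+o(1).$$
The matrix $I-tR$ is a contraction commuting with $C$. So $a'^{\mathsf T}Ca'\le U+o(1)$, while $\mu^{\mathsf T}a'=1+O(\sqrt t)$. Consequently
$$J^*\ge J\Big(\frac{-1}{z+t}\Big)\ge\big(1-O(\sqrt t)\big)\frac{1-D(z+t)}{U+\eta^2D(z+t)},$$
and we let $t\downarrow0$. This case uses only (17).

*Case $z<z_*$.* Theorem 1 gives $I+\theta S\succeq-o(1)$ on $\bar x^\perp$. With $f=1/(1+\theta x)$ on $\operatorname{supp}F$, the vector $v=v_0-\theta f(S_{22})S_{21}v_0$ satisfies $v^{\mathsf T}\bar x\to0$. By (10),
$$v^{\mathsf T}(I+\theta S)v=1+\tau\,v_0^{\mathsf T}Cv_0+o(1).$$
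Hence $z-C\succeq-o(1)$ on $\mu^\perp$.

Let $e$ be a top unit eigenvector of $C+\mu\mu^{\mathsf T}$. The preceding inequality and $z<z_*$ keep $\mu^{\mathsf T}e$ away from zero. Thus $a_*=e/\mu^{\mathsf T}e$ is bounded and satisfies (17) with $(z,\eta)=(z_*,1)$. Put
$$U_*=\lim a_*^{\mathsf T}Ca_*,\qquad\ell=\lim\|a_0\|^2,\qquad\ell_*=\lim\|a_*\|^2.$$

On the hyperplane $\mu^{\mathsf T}v=1$, up to $o(1)$, the vector $a_0$ minimizes $v^{\mathsf T}(z-C)v$ and $a_*$ minimizes $v^{\mathsf T}(z_*-C)v$ among bounded vectors. Comparing the two gives
$$z(\ell-\ell_*)\le U-U_*\le z_*(\ell-\ell_*),$$
so $\ell\ge\ell_*$ and $U\ge U_*$.

Next, $U+\eta=z\ell$ by (17), and $U+1\le z_*\ell$ by the definition of $z_*$. Cauchy–Schwarz gives $(U+\eta)^2\le(U+\eta^2)(U+1)$, whence
$$\frac{U+\eta^2}{z^2}\ge\frac{U+1}{z_*^2}\ge\frac{U_*+1}{z_*^2}.$$
Both $D(z)$ and $z^2D(z)$ decrease on $(z_+,\infty)$. The right side of (18) therefore does not increase when $(U,\eta,z)$ is replaced by $(U_*,1,z_*)$. The first case, applied to $a_*$, bounds it below by $1/J^*$. This completes the proof of Theorem 2. ∎
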